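# No More "Probably": The Least Core of Smooth Learning Games in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Procaccia proposed paying for training data according to the least core, because it gives coalitions of vendors the least possible reason to leave. Their Monte Carlo algorithm protects most coalitions. We show how to protect all of them. For a class of games that includes data valuation with regularized logistic regression, and for any fixed $\epsilon$, we compute payoffs that meet all $2^n$ least core constraints up to $\epsilon$. The algorithm takes $O(n)$ time and retrains a black-box learner only on datasets of constant size. We also determine exactly when this is possible. If the interactions among any $k$ players are bounded by $M_k/n^k$, the problem takes $\Theta(n)$ queries when the sequence $(M_k)$ is quasi-analytic, and $2^{\Theta(n)}$ queries otherwise. Finally, we prove that in these games the Monte Carlo algorithm, given any superlinear and subexponential number of uniform samples, converges to the normalized Banzhaf value, which can be far from the least core.

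## 1 Introduction

When a model trained on contributed data earns money, someone must decide how to divide it. The usual approach treats the contributors as players in a cooperative game, in which a coalition is worth the performance of a model trained on its data. Yan and Procaccia (2021) argued that the proceeds should be divided according to the *least core*, which minimizes the largest gain that any coalition could make by leaving.

The least core is defined by exponentially many constraints. Yan and Procaccia therefore impose a random sample of them, and prove that a fresh random coalition is unlikely to be underpaid by more than the optimal subsidy. But a coalition that contemplates leaving chooses its own members. Vendors with unusually good data will seek each other out, and such groups may be an exponentially small fraction of all coalitions. The economic argument for the core needs a guarantee that covers them.

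In an arbitrary game this is out of reach, since one valuable coalition can be hidden anywhere. Games that come from learning algorithms have more structure: a single data point has little effect on the model, and even less on the effect of another point. We ask how much structure of this kind is needed to compute the least core itself.

### 1.1 Our Results

We call a game *$M$-smooth* if every interaction among $k$ players is at most $M_k/n^k$. We classify all sequences $M$ by the cost of finding payoffs whose largest deficit, over all coalitions, is within $\epsilon$ of optimal.

If $M$ is quasi-analytic, which allows $M_k=(Ak)^k$ for any constant $A$, then linear time suffices (Theorem 1). Apart from the value of the grand coalition, the algorithm looks only at coalitions of constant size. Polynomially many uniform samples also suffice, under a weaker smoothness assumption (Theorem 2). Linearly many queries are always necessary, and for every sequence that is not quasi-analytic, exponentially many are necessary (Theorem 3).

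We then identify what the Monte Carlo algorithm computes in smooth games. With $m$ uniform samples, where $m/n\to\infty$ and $\log m=o(n)$, its output converges in $\ell_1$ to the normalized Banzhaf value (Theorem 4). A simple example shows that the resulting deficit can be twice the optimum. By Theorem 2, polynomially many samples already contain enough information to do better, but the sampled linear program does not extract it.

Lastly, we verify the assumptions for regularized logistic regression, for gradient descent on analytic losses over a bounded horizon, and for high-dimensional ridge regression (Theorems 5 and 6).

### 1.2 Related Work

The guarantees of Yan and Procaccia (2021) build on those of Balcan, Procaccia, and Zick (2015) and Balkanski, Syed, and Vassilvitskii (2017). The latter also show that uniform samples cannot yield approximate stability against all coalitions, even for submodular costs. Gemp et al. (2024) give iterative methods for a loss aggregated over coalitions. Harris, Prasad, and Trockman (2026) use constraint generation and the ellipsoid method; with sampled separation, their guarantees again exempt a $\delta$-fraction of coalitions. Kera, Yamauchi, and Nagarajan (2026) study selection within the least core and the effects of sampling. Guarantees for all coalitions are known in structured classes, such as the factor-2 approximation of Schulz and Uhan (2013) for supermodular costs. We know of no earlier polynomial-time approximation scheme for black-box learning games that covers all coalitions.

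The Banzhaf value and its normalization are known to solve *least squares* problems (Hammer and Holzman 1992; Ruiz, Valenciano, and Zarzuelo 1996), and Li et al. (2026) study other norms. Theorem 4 shows that the *minimax* problem has asymptotically the same solution once its constraints are sampled.

Our assumption is a higher-order form of uniform stability (Bousquet and Elisseeff 2002). Gunn (2026) uses a different higher-order assumption, and differentiation through the training procedure, to predict the effect of deleting a small set of points. Vybíral (2014) approximates high-dimensional smooth functions by Taylor polynomials. In our setting the Taylor series need not converge fast enough to be truncated.

Several of our tools are classical. Recovering a quasi-analytic function from its derivatives goes back to Carleman (1926), and our quantitative version uses a change of variable as in Barvinok (2016). We group players in the manner of approximation schemes for dense problems (Arora, Karger, and Karpinski 1999; Frieze and Kannan 1999). Theorem 2 uses the low-degree algorithm of Linial, Mansour, and Nisan (1993). The exponential lower bound uses a hidden partition, following Feige, Mirrokni, and Vondrák (2011).

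## 2 Preliminaries

A *game* on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. A *payoff allocation* is a vector $\mathbf x$ with $x(N)=v(N)$, and its largest *deficit* is $e(\mathbf x)=\max_{S\subseteq N}(v(S)-x(S))$. The least core consists of the optimal solutions to

$$\min\ e\quad\text{s.t.}\quad x(N)=v(N),\qquad x(S)+e\ge v(S)\quad\forall S\subseteq N. \tag{1}$$

Let $e^\star$ be the optimal value. An allocation is in the *$\epsilon$-approximate least core* if $e(\mathbf x)\le e^\star+\epsilon$. Algorithms are told $v(N)$ and receive exact answers to value queries. Running time counts operations on real numbers, including rounding.

For disjoint $S$ and $T$, the *interaction* of $T$ at $S$ is

$$\partial_Tv(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(S\cup U).$$

For $|T|=1$ this is a marginal contribution. For $|T|=2$ it is the effect of one player on another's marginal contribution. Given a sequence $M=(M_1,M_2,\dots)$ of positive numbers, the game is **$M$-smooth** if

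$$|\partial_Tv(S)|\le M_{|T|}/n^{|T|}\qquad\text{for all disjoint }S,T\text{ with }T\neq\emptyset. \tag{2}$$

The *multilinear extension* $F(\mathbf w)$ is the expected value of a coalition that contains each $i$ independently with probability $w_i$ (Owen 1972). For $\mathbf y,\mathbf w\in[0,1]^n$, the function $f(t)=F(\mathbf y+t(\mathbf w-\mathbf y))$ satisfies

$$f^{(k)}(t)=\sum_{I\in N^k}\partial_IF(\mathbf y+t(\mathbf w-\mathbf y))\prod_{i\in I}(w_i-y_i). \tag{3}$$

The partial derivative $\partial_IF$ vanishes if the tuple $I$ repeats a player, and is otherwise an average of interactions. Hence $M$-smoothness implies $|f^{(k)}|\le M_k$ on $[0,1]$ for all $k\ge1$ and all $\mathbf y,\mathbf w$. A game with this last property is **weakly $M$-smooth**. Either property implies $|v(S)|\le M_1$.

Let $L_k=\inf_{j\ge k}M_j^{1/j}$. The sequence $M$ is **quasi-analytic** if $\sum_k1/L_k=\infty$, where $1/0=\infty$. It is **analytic** if $M_k\le(Ak)^k$ for some $A\ge1$. Analytic sequences are quasi-analytic. So is $(k\log(k+1))^k$, whereas $(k\log^2(k+1))^k$ is not.

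## 3 Theoretical Results

Throughout this section $M$ is fixed and known, and the number of players grows.

### 3.1 Computing the Least Core

Our main positive result is proved in Appendix A.

**Theorem 1.** *Let $M$ be quasi-analytic and $\epsilon,\Delta\in(0,1/2)$. There are constants $K=K(M,\epsilon)$ and $C=C(M,\epsilon,\Delta)$, and an algorithm that, on every $M$-smooth game,*

- *makes at most $Cn$ nonadaptive queries, each to a coalition of size at most $K$;*
- *runs in time $O(Cn+2^C)$; and*
- *with probability at least $1-\Delta$, returns an allocation in the $\epsilon$-approximate least core and a number within $\epsilon$ of $e^\star$.*

*If $M$ is analytic, then $K=O(\log(1/\epsilon))$ and $C=\epsilon^{-O(1)}\log(1/\Delta)$, with implied constants that depend only on $A$.*

To see why small coalitions say anything about large ones, consider the learning curve $t\mapsto F(t\mathbf 1_S)$ of a coalition $S$. Its first $K$ derivatives at zero are determined by the subsets of $S$ of size at most $K$. Quasi-analyticity lets us extrapolate from these derivatives to $t=1$, by one linear formula that works for all $S$.

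The algorithm then measures each player's interactions with a few random groups, and calls the rounded result that player's *type*. We show that the value of every coalition is nearly determined by how many players of each type it contains. This reduces (1) to a linear program of constant dimension, whose solution is a price for each type.

We can also work from the samples that the Monte Carlo algorithm uses. The proof is in Appendix B.

**Theorem 2.** *Let $M$ be quasi-analytic and $\epsilon,\Delta\in(0,1/2)$. There is $K=K(M,\epsilon)$ such that, for every weakly $M$-smooth game, the values of $O_{M,\epsilon}(n^{2K}\log(n/\Delta))$ uniformly random coalitions suffice to find an allocation in the $\epsilon$-approximate least core with probability at least $1-\Delta$. For $M$-smooth games this takes polynomial time.*

### 3.2 Lower Bounds

Neither the linear query bound nor the condition on $M$ can be improved. We prove the following in Appendix C.

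**Theorem 3.** *For every $M$ there is $\epsilon>0$ such that the following holds for all large $n$. Consider any randomized adaptive algorithm that, on every $M$-smooth game, finds an allocation in the $\epsilon$-approximate least core with probability at least $2/3$.*

*(a) It makes more than $n/2$ queries in the worst case.*

*(b) If $M$ is not quasi-analytic, it makes more than $\exp(n/256)$ queries in the worst case. This holds even for monotone submodular games with values in $[0,1]$.*

Theorems 1 and 3 together give the classification.

**Corollary.** *For every $M$ and every sufficiently small fixed $\epsilon>0$, the query complexity of the $\epsilon$-approximate least core of $M$-smooth games is $\Theta(n)$ if $\sum_k1/L_k=\infty$, and $2^{\Theta(n)}$ otherwise.*

In particular, diminishing returns do not make the problem tractable, even when combined with bounds on interactions up to any fixed order.

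## 4 Interlude: What Does the Monte Carlo Algorithm Compute?

The Monte Carlo algorithm draws $m$ independent uniform coalitions and solves (1) with only their inequalities. Let $b_i$ be the *Banzhaf value* of player $i$, the expected marginal contribution of $i$ to a uniform subset of the other players. The *normalized Banzhaf value* adds a common constant to make these payoffs sum to $v(N)$:

$$\beta_i=b_i+\frac1n\Big(v(N)-\sum_jb_j\Big).$$

**Theorem 4.** *Fix $M_1,M_2,\eta>0$, and let $m=m(n)$ satisfy $m/n\to\infty$ and $\log m=o(n)$. Uniformly over games that satisfy (2) for $|T|\le2$, the following holds with probability $1-o(1)$. The sampled program has an optimal solution, and every optimal solution $\mathbf x$ satisfies $\|\mathbf x-\boldsymbol\beta\|_1\le2\eta$.*

The proof is in Appendix D. The theorem applies to every tie-breaking rule, including the egalitarian one, and to the budget $n/\delta^2$ of Yan and Procaccia when $\delta\to0$ at any subexponential rate. They argue that linearity is a dispensable axiom, yet in these games their algorithm converges to a linear rule.

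This limit can be far from the least core. Let $n$ be even, give half of the players $s_i=1$ and the others $s_i=-1$, and define

$$v(S)=\frac{|S|}n+\frac{t^2+t^3}{10},\qquad t=\frac2n\sum_{i\in S}s_i\in[-1,1].$$

The game is monotone, takes values in $[0,1]$, and is $M$-smooth with $M_k=5$ for all $k$. A uniform coalition has $\mathbb E|t|=O(n^{-1/2})$, and $t^2+t^3$ has zero derivative at the origin. So $\boldsymbol\beta$ is within $o(1)$ of the equal split in $\ell_1$. By Theorem 4, the Monte Carlo algorithm leaves the coalition $\{i:s_i=1\}$ a deficit of $1/5-o(1)$.

In contrast, the allocation $x_i=(1+s_i/5)/n$ has deficits $(t^3+t^2-t)/10$. These are at most $1/10$, because $t^3+t^2-t-1=(t+1)^2(t-1)\le0$. The algorithms of Theorems 1 and 2 therefore achieve $1/10+\epsilon$.

## 5 Supervised-Learning Games

### 5.1 Analytic Losses

Let player $i$ own a data point with loss $\ell_i:\mathbb R^d\to\mathbb R$, and let $u:\mathbb R^d\to\mathbb R$ be a validation score. For $\mathbf w\in[0,1]^n$, define $\theta(\mathbf w)$ in one of two ways:

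1. as the minimizer of $\frac1n\sum_iw_i\ell_i(\theta)+\frac\lambda2\|\theta\|^2$, where $\lambda>0$ and the losses are convex; or
2. as the last iterate of gradient descent on $\frac1n\sum_iw_i\ell_i(\theta)$, from a fixed starting point, with fixed positive step sizes that sum to at most $\tau$.

The game is $v(S)=u(\theta(\mathbf 1_S))-u(\theta(\mathbf 0))$. Fractional weights appear only in the analysis.

**Theorem 5.** *Suppose that around each point $\theta(\mathbf w)$, and around each iterate in case 2, the maps $\nabla\ell_i$ and $u$ extend holomorphically to the ball of radius $R$ in $\mathbb C^d$, with Euclidean norm at most $b$. Then $v$ is $M$-smooth with $M_k=(Ak)^k$, where $A$ depends only on $b$, $R$, and $\lambda$ or $\tau$.*

The proof is in Appendix E. For logistic regression with features of norm at most 1, let $u$ be the average probability assigned to the correct validation labels. Since $|1+\exp(z)|\ge1$ when $|\operatorname{Im}z|\le\pi/2$, we can take $b=R=1$. Thus, for fixed $\lambda$, in any dimension and on any such dataset, $n\cdot\operatorname{poly}(1/\epsilon)$ retrainings on $O(\log(1/\epsilon))$ points each yield the $\epsilon$-approximate least core.

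The theorem also covers any fixed neural network with real-analytic activations, loss, and score, trained for a fixed number of steps on data from a fixed compact set. The iterates then stay in a compact set, which gives uniform $b$ and $R$.

### 5.2 High-Dimensional Ridge Regression

When the dimension is comparable to $n$, individual feature vectors may have unbounded norm. Weak smoothness still holds for ridge regression, so the sample bound of Theorem 2 applies. Let $\theta_S$ minimize $\frac1n\sum_{i\in S}(y_i-\theta\cdot z_i)^2+\lambda\|\theta\|^2$, and let $v(S)$ be the resulting reduction in validation mean squared error relative to $\theta=0$.

**Theorem 6.** *Suppose that in both the training set and the validation set, the second-moment matrix of the features has operator norm at most 1 and the mean squared label is at most 1. Then $v$ is weakly $M$-smooth with $M_k=(Ak)^k$, where $A$ depends only on $\lambda$.*

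The proof is in Appendix F.

## 6 Conclusion

Approximate stability against all coalitions is attainable for standard smooth learners, with a constant number of retrainings per contributor. Quasi-analyticity is exactly the condition on interaction bounds that makes this possible. Uniformly sampling the constraints, by contrast, leads to the Banzhaf value.

Our results are asymptotic, and we do not claim that the algorithm is practical. The exponent of $1/\epsilon$ grows exponentially with $A$, and the values of small coalitions must be accurate to order $n^{-K}$. The applications keep $\lambda$ or $\tau$ fixed as $n$ grows, and do not cover zero-one accuracy or ReLU networks. It remains open whether natural assumptions on the data allow a guarantee for all coalitions from coarse evaluations.

## A Proof of Theorem 1

We use the Denjoy–Carleman theorem (Hörmander 1983, Theorem 1.3.8) in the following form. *If $M$ is quasi-analytic, $f\in C^\infty[0,1]$, $|f^{(k)}|\le M_k$ for all $k\ge1$, and $f^{(k)}(0)=0$ for all $k\ge0$, then $f\equiv0$.*

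**Lemma 1.** *Let $M$ be quasi-analytic and $\gamma\in(0,1/2)$. There are $K\ge1$ and reals $c_1,\dots,c_K$ such that every $f\in C^\infty[0,1]$ with $|f^{(k)}|\le M_k$ for all $k\ge1$ satisfies*

$$\Big|f(1)-f(0)-\sum_{k=1}^Kc_kf^{(k)}(0)\Big|\le\gamma.$$

*If $M$ is analytic, we can take $K=O(\log(1/\gamma))$ and $|c_k|M_k\le\gamma^{-O(1)}$.*

*Proof.* We may assume $f(0)=0$. The set $\mathcal K$ of such functions is convex and symmetric, and it is compact in $C^\infty[0,1]$ by Arzelà–Ascoli. The compact sets

$$\{f\in\mathcal K: f'(0)=\dots=f^{(K)}(0)=0,\ f(1)=\gamma\}$$

decrease with $K$, and their intersection is empty by Denjoy–Carleman. So one of them is empty.

For that $K$, the point $(0,\dots,0,\gamma)$ lies outside the compact convex set $\{(f'(0),\dots,f^{(K)}(0),f(1)):f\in\mathcal K\}$. Strict separation gives $c_0,\dots,c_K$ with

$$c_0f(1)-\sum_{k=1}^Kc_kf^{(k)}(0)<c_0\gamma\qquad\text{for all }f\in\mathcal K.$$

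Taking $f=0$ shows that $c_0>0$. Scale so that $c_0=1$, and apply the inequality to $f$ and $-f$.

Now suppose $M_k\le(Ak)^k\le(3A)^kk!$, and let $\alpha=1/(12A)$. Taylor expansion extends $f$ holomorphically to the points within distance $2\alpha$ of $[0,1]$, where $|f|\le A+1$. Define

$$\varphi(z)=-\alpha\log(1-qz),\qquad q=1-\exp(-1-1/\alpha).$$

On the unit disc, $\operatorname{Re}\varphi\in(-\alpha,1+\alpha)$ and $|\operatorname{Im}\varphi|<\alpha\pi/2$. So $\varphi$ maps the disc into the domain of $f$, and $|\varphi|\le2$. Also $\varphi(0)=0$ and $\varphi(s)=1$, where $s=(1-\exp(-1/\alpha))/q<1$.

Write $[g]_K$ for the degree-$K$ Taylor polynomial of $g$ at zero, evaluated at $s$. Cauchy's estimates give

$$|f(1)-[f\circ\varphi]_K|\le\frac{(A+1)s^{K+1}}{1-s},$$

which is at most $\gamma$ for some $K=O(\log(1/\gamma))$. Since $\varphi(0)=0$, we have $[f\circ\varphi]_K=\sum_{k=1}^Kc_kf^{(k)}(0)$ with $c_k=[\varphi^k]_K/k!$. Finally, $|[\varphi^k]_K|\le2^k/(1-s)$, so $|c_k|M_k\le(6A)^K/(1-s)$. ∎

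The numbers $c_k$ depend only on $M$ and $\gamma$, and we regard them as part of the algorithm.

Let $I$ be a random tuple whose length is uniform in $\{1,\dots,K\}$ and whose entries are independent uniform players. Call a polynomial *$(K,B)$-dense* if it has the form

$$p(\mathbf w)=p_0+\mathbb E_I\Big[a(I)\prod_{i\in I}(w_i-y)\Big], \tag{4}$$

where $y\in\{0,1/2\}$, $|a(I)|\le B$, and $a(I)$ does not depend on the order of $I$.

**Lemma 2.** *Let $B\ge1$ and $\gamma\in(0,1)$. Let $p$ be $(K,B)$-dense, with $|p-F|\le\gamma$ on $[0,1]^n$. For some $C=(2KB/\gamma)^{O(1)}\log(1/\Delta)$, there is an algorithm that is given $p_0$ and $v(N)$, reads at most $Cn$ entries of $a$ nonadaptively, and runs in time $O(Cn+2^C)$. With probability at least $1-\Delta$, it returns an allocation $\mathbf x$ and a number $\hat e$ such that*

$$e(\mathbf x)-5\gamma\le\hat e\le e^\star+5\gamma.$$

*Proof.* Put $\eta=1/\lceil K/\gamma\rceil$ and $\langle\mathbf g,\mathbf h\rangle=\frac1n\sum_ig_ih_i$. Let $J$ be $I$ without its first entry, and let $\mathbf a_J=(a(i,J))_{i\in N}$.

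*Step 1: A few random vectors $\mathbf a_J$ control $p$.* Take $\mathbf w,\mathbf w'\in[0,1]^n$ and $\mathbf h=\mathbf w-\mathbf w'$. By the symmetry of $a$,

$$\frac d{dt}p(\mathbf w'+t\mathbf h)=\mathbb E_J\Big[(|J|+1)\langle\mathbf a_J,\mathbf h\rangle\prod_{i\in J}(w'_i+th_i-y)\Big].$$

Integrating and applying Cauchy–Schwarz gives

$$|p(\mathbf w)-p(\mathbf w')|\le K\big(\mathbb E_J\langle\mathbf a_J,\mathbf h\rangle^2\big)^{1/2}. \tag{5}$$

Draw independent copies $J_1,\dots,J_r$ of $J$. Let $D$ be the root mean square of the $n^2$ entries of

$$\mathbb E[\mathbf a_J\mathbf a_J^\top]-\frac1r\sum_{l=1}^r\mathbf a_{J_l}\mathbf a_{J_l}^\top.$$

Then $\mathbb ED^2\le B^4/r$, and changing one $J_l$ changes $D$ by at most $2B^2/r$. By McDiarmid's inequality, some $r=O((B/\eta)^4\log(1/\Delta))$ ensures $D\le\eta^2$ with probability at least $1-\Delta/2$. On this event, Cauchy–Schwarz gives, simultaneously for all $\mathbf h\in[-1,1]^n$,

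$$\mathbb E_J\langle\mathbf a_J,\mathbf h\rangle^2\le\max_l\langle\mathbf a_{J_l},\mathbf h\rangle^2+\eta^2. \tag{6}$$

*Step 2: Types.* The type $\tau_i\in\mathbb R^r$ of player $i$ is $(a(i,J_l))_{l\le r}$, with each entry rounded toward zero to a multiple of $\eta$. Let $\Phi(\mathbf w)=\frac1n\sum_iw_i\tau_i\in[-B,B]^r$. If $\|\Phi(\mathbf w)-\Phi(\mathbf w')\|_\infty\le\eta$, then $|\langle\mathbf a_{J_l},\mathbf h\rangle|\le2\eta$ for every $l$. So (5) and (6) give

$$\|\Phi(\mathbf w)-\Phi(\mathbf w')\|_\infty\le\eta\quad\Longrightarrow\quad|p(\mathbf w)-p(\mathbf w')|\le3\gamma. \tag{7}$$

Let $Z=(2B/\eta+2)^r$. The types partition the players into nonempty classes $N_1,\dots,N_Q$, with $Q\le Z$. For $\mathbf u\in[0,1]^Q$, let $\mathbf w^{\mathbf u}$ be the vector that equals $u_q$ on $N_q$.

Cover $[-B,B]^r$ by at most $Z$ closed grid cells of side $\eta$. For each cell $z$, define the polytope

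$$P_z=\{\mathbf u\in[0,1]^Q:\Phi(\mathbf w^{\mathbf u})\in z\}.$$

Discard the cells with $P_z=\emptyset$, and choose a point $\mathbf u^z\in P_z$ for each remaining cell. Estimate all the values $p(\mathbf w^{\mathbf u^z})$ from (4), using one fresh sample of $O((B/\gamma)^2\log(Z/\Delta))$ tuples. By Hoeffding's inequality and a union bound, all the estimates $p_z$ have error at most $\gamma$ with probability at least $1-\Delta/2$. Together with (7) and $|p-F|\le\gamma$, this gives

$$\mathbf w\in[0,1]^n,\ \Phi(\mathbf w)\in z\quad\Longrightarrow\quad|F(\mathbf w)-p_z|\le5\gamma. \tag{8}$$

*Step 3: Prices.* Let $(\mathbf X,\hat e)$, with $\mathbf X\in\mathbb R^Q$, solve

$$\min\ e\quad\text{s.t.}\quad\sum_qX_q=v(N),\qquad\mathbf X\cdot\mathbf u+e\ge p_z\quad\forall z,\ \forall\mathbf u\in P_z. \tag{9}$$

Pay $x_i=X_q/|N_q|$ to each $i\in N_q$.

Let $\mathbf x^\star$ be in the least core. Averaging its constraints over a random coalition gives $\mathbf x^\star\cdot\mathbf w+e^\star\ge F(\mathbf w)$ for every $\mathbf w\in[0,1]^n$. By (8), the totals $x^\star(N_q)$ and $e=e^\star+5\gamma$ are feasible for (9). Hence $\hat e\le e^\star+5\gamma$.

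Conversely, given a coalition $S$, put $u_q=|S\cap N_q|/|N_q|$. Then $\Phi(\mathbf w^{\mathbf u})=\Phi(\mathbf 1_S)$ and $x(S)=\mathbf X\cdot\mathbf u$. For a cell $z$ containing $\Phi(\mathbf 1_S)$, we get

$$x(S)+\hat e\ge p_z\ge v(S)-5\gamma.$$

Thus $e(\mathbf x)\le\hat e+5\gamma$. This argument applies to any feasible solution, so it also shows that (9) is bounded.

*Running time.* Computing and grouping the types takes $O(nr)$ operations. By duality, each condition $\min_{\mathbf u\in P_z}\mathbf X\cdot\mathbf u\ge p_z-e$ can be written with $O(Q+r)$ additional variables and linear constraints. All the linear programs above then have rational constraint matrices of encoding length $\operatorname{poly}(Z,\log n)$. They can be solved in $\operatorname{poly}(Z,\log n)$ operations regardless of their right-hand sides (Tardos 1986). This is $O(n)+Z^{O(1)}$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\gamma=\epsilon/10$ to $f(t)=F(t\mathbf w)$. By (3), $F$ is uniformly within $\gamma$ of the polynomial (4) with $y=0$, $p_0=0$, and

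$$a(I)=Kc_kn^k\,\partial_IF(\mathbf 0)\qquad\text{for }I\in N^k.$$

By (2), this polynomial is $(K,B)$-dense with $B=1+K\max_k|c_k|M_k$. If $I$ lists the members of a set $T$ without repetition, then $\partial_IF(\mathbf 0)=\partial_Tv(\emptyset)$, and otherwise it is zero. So each entry of $a$ costs at most $2^K$ queries to coalitions of size at most $K$. Lemma 2 now gives the theorem, and the bounds for analytic $M$ follow from Lemma 1. ∎

## B Proof of Theorem 2

Apply Lemma 1 with $\gamma=\epsilon/30$ along segments that start at $\frac12\mathbf 1$. This requires only weak smoothness. It shows that $F$ is uniformly within $\gamma$ of the polynomial (4) with $y=1/2$, $p_0=F(\frac12\mathbf 1)$, and $a(I)=Kc_kn^k\partial_IF(\frac12\mathbf 1)$.

For a uniform coalition $S$, let $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise. Then

$$\partial_TF(\tfrac12\mathbf 1)=2^{|T|}\,\mathbb E\Big[v(S)\prod_{i\in T}\sigma_i\Big].$$

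So $p_0$ and the $O(n^K)$ entries of $a$ are expectations of observable variables of magnitude $O(n^K)$. By Hoeffding's inequality and a union bound, the stated number of samples estimates all of them to within $\gamma$, with probability at least $1-\Delta/2$. The estimated polynomial $\tilde p$ then satisfies $|\tilde p-F|\le3\gamma$ on $[0,1]^n$.

Solving (1) with $\tilde p(\mathbf 1_S)$ in place of $v(S)$ in the inequalities gives $e(\mathbf x)\le e^\star+6\gamma$. If $v$ is $M$-smooth, then $\tilde p$ is $(K,B+1)$-dense, with $B$ as in Appendix A. Lemma 2, applied with $3\gamma$ and $\Delta/2$, then gives $e(\mathbf x)\le e^\star+30\gamma$ in polynomial time. ∎

## C Proof of Theorem 3

In each part we give a distribution over games on which every deterministic algorithm within the query budget fails with probability greater than $1/3$. The claim for randomized algorithms follows by averaging over their coins.

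*Part (a).* Let $\mathbf a$ be uniform on $[0,1]^n$, and let $v(S)=\frac{M_1}n\sum_{i\in S}a_i$. This game is $M$-smooth, $e^\star=0$, and $e(\mathbf x)=\frac12\|\mathbf x-M_1\mathbf a/n\|_1$. A successful algorithm therefore estimates $\mathbf a$ to within $\xi n$ in $\ell_1$, where $\xi=2\epsilon/M_1$.

With probability $1-o(1)$, at least $\lceil3n/4\rceil$ coordinates of $\mathbf a$ lie in $[0.1,0.9]$. For a fixed set $U$ of that size, let $E_U$ be the event that the algorithm succeeds and $\mathbf a_U\in[0.1,0.9]^U$.

Condition on the coordinates outside $U$ and on the transcript. There are finitely many possible query sequences, and an input produces a given transcript exactly when it satisfies the linear equations that the transcript records. So $\mathbf a_U$ is conditionally uniform on $H\cap[0,1]^U$, where $H$ is an affine subspace of dimension $D\ge n/4-1\ge n/5$.

Every central section of a unit cube has volume at least 1 (Vaaler 1979). If $E_U$ is possible, then $H$ passes through the center of a cube of side $1/5$ contained in $[0,1]^U$. Hence $\operatorname{vol}_D(H\cap[0,1]^U)\ge5^{-D}$.

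The successful points of this section have pairwise $\ell_1$ distance at most $2\xi n$, and therefore Euclidean distance at most $\sqrt{2\xi n}$. A $D$-dimensional ball of radius $R$ has volume at most $(18R^2/D)^{D/2}$, so these points occupy volume at most $(180\xi)^{D/2}$. For a small enough constant $\xi$, it follows that $\Pr[E_U]\le(4500\xi)^{n/10}\le4^{-n}$. A union bound over $U$ shows that the algorithm succeeds with probability $o(1)$.

*Part (b).* We use the following fact (Hörmander 1983, Theorem 1.3.5). *If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth probability density $\psi$ supported on $[0,\sum_ja_j]$ with $|\psi^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k$.*

The sequence $L_j$ is nondecreasing, and $\sum_j1/L_j<\infty$. Take $a_0=\xi$ and $a_j=\min(\xi,2/L_j)$, with $\xi$ so small that $\sum_ja_j\le1/8$. Since $a_j=2/L_j$ for all but finitely many $j$, there is a constant $c$ with

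$$|\psi^{(k)}|\le cL_1\cdots L_k\le cL_k^k\le cM_k\qquad\text{for all }k\ge1.$$

Let $\alpha=\min(1,M_1,M_2)/4$. A small multiple of a translate of $\psi$ is a nonzero function $g\ge0$, supported on $[1/8,1/4]$, with $|g'|,|g''|\le\alpha$ and $|g^{(k)}|\le M_k$ for all $k\ge1$. Let $G=g(t_0)>0$ be its maximum, and set $\epsilon=G/10$.

Draw $\mathbf s$ uniformly from $\{-1,1\}^n$, and define

$$v_{\mathbf s}(S)=\alpha(3u-u^2)+g(t),\qquad u=\frac{|S|}n,\qquad t=\frac1n\sum_{i\in S}s_i.$$

An interaction of order $k$ of the term $g(t)$ equals $\pm n^{-k}$ times an average of $g^{(k)}$. So marginal contributions lie in $[0,4\alpha/n]$, pairwise interactions lie in $[-3\alpha/n^2,-\alpha/n^2]$, and higher interactions satisfy (2). The game is thus $M$-smooth, monotone, submodular, and $[0,1]$-valued.

Run the algorithm on the game $\alpha(3u-u^2)$. Write its output as $x_i=2\alpha/n+z_i$, where $z(N)=0$. For each queried coalition, and for $N$, Hoeffding's inequality gives $\Pr_{\mathbf s}[t\ge1/8]\le\exp(-n/128)$. With at most $\exp(n/256)$ queries, the algorithm therefore has the same transcript and output on $v_{\mathbf s}$ with probability $1-o(1)$.

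We first bound the deficit of this output from below. Given $\mathbf s$, form a coalition $R$ by including each $i$ independently with probability $1/2+t_0s_i$. Unconditionally $R$ is uniform, and $z(N\setminus R)=-z(R)$, so $\Pr[z(R)\le0]\ge1/2$. Moreover, $u(R)\to1/2$ and $t(R)\to t_0$ in probability. The deficit of $R$ is $\alpha(u-u^2)+g(t)-z(R)$. Hence, with probability at least $1/2-o(1)$ over $\mathbf s$,

$$e(\mathbf x)\ge\alpha/4+G-o(1).$$

Now let $\bar s=t(N)$, which tends to zero in probability. When $|\bar s|<1/8$, the vector $x'_i=(2\alpha+G(s_i-\bar s))/n$ is a payoff allocation, and its deficits are

$$\alpha(u-u^2)+g(t)-Gt+G\bar su.$$

If $t\ge1/8$, then $g(t)-Gt\le7G/8$. Otherwise $g(t)=0$ and $-t\le(1-\bar s)/2\le7/8$, so the same bound holds. Thus $e^\star\le\alpha/4+7G/8+o(1)$ with probability $1-o(1)$. Since $G/8>\epsilon$, the algorithm fails with probability at least $1/2-o(1)$. ∎

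## D Proof of Theorem 4

Identify coalitions with vectors $\sigma\in\{-1,1\}^n$, and let $\sigma^1,\dots,\sigma^m$ be the sample. Define $r$ by

$$v(\sigma)=\mathbb Ev+\tfrac12\sum_ib_i\sigma_i+r(\sigma).$$

Every allocation has the form $\boldsymbol\beta+2\mathbf h$ with $\mathbf h\perp\mathbf 1$. Up to an additive constant, the sampled program minimizes the convex function

$$\Psi(\mathbf h)=\max_{j\le m}\big[r(\sigma^j)+(\mathbf a-\mathbf h)\cdot\sigma^j\big]$$

over $\mathbf h\perp\mathbf 1$. Here $\mathbf a=(\kappa/n)\mathbf 1$ and $\kappa=\frac12(\sum_ib_i-v(N))$, so $|\kappa|\le M_1$.

Put $L=\log(m/n)$ and $\mu=\sqrt{2L/n}$. Then $L\to\infty$ and $\mu\to0$. Fix $\rho\in(1/2,1)$ and $\xi>0$ such that

$$\rho\sqrt{\kappa^2+\eta^2}\ge|\kappa|/\rho+\xi\qquad\text{whenever }|\kappa|\le M_1. \tag{10}$$

**Lemma 3.** *With probability $1-o(1)$, $\max_j|r(\sigma^j)|=o(\mu)$.*

*Proof.* Revealing the coordinates in order gives $v-\mathbb Ev=\sum_i\sigma_id_i$, where $d_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and has mean $b_i/2$. So $r=\sum_i\sigma_i(d_i-b_i/2)$. In the same way, $d_i-b_i/2=\sum_{l<i}\sigma_ld_{il}$, where $d_{il}$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. Each $d_{il}$ is a quarter of an average of pairwise interactions, so $|d_{il}|\le M_2/(4n^2)$.

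For $p\ge2$ and a uniform sign $s$ independent of $(X,Y)$, the two-point inequality of Bonami (1970) and Minkowski's inequality give

$$\|X+sY\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$

Applying this term by term to both sums yields $\|r\|_p\le pM_2/(4n)$. Take $p=2\log m$. By Markov's inequality, $\Pr[|r|>3\|r\|_p]\le m^{-2}$. A union bound gives $\max_j|r(\sigma^j)|=O((L+\log n)/n)=o(\mu)$. ∎

**Lemma 4.** *With probability $1-o(1)$, every $\mathbf h\perp\mathbf 1$ with $\|\mathbf h\|_1=\eta$ satisfies $\max_j(\mathbf a-\mathbf h)\cdot\sigma^j\ge\rho\mu\sqrt{\kappa^2+\eta^2}$.*

*Proof.* Fix $\mathbf h$. Let $\mathbf s$ be its sign vector, let $\bar s$ be the mean entry of $\mathbf s$, and put

$$\mathbf u=\frac{\kappa\mathbf 1-\eta(\mathbf s-\bar s\mathbf 1)}{\sqrt{\kappa^2+\eta^2}}.$$

Then $\|\mathbf u\|_2^2\le n$, $\|\mathbf u\|_\infty\le3$, and $(\mathbf a-\mathbf h)\cdot\mathbf u=\sqrt{\kappa^2+\eta^2}$. Let $Q$ be the product distribution on $\{-1,1\}^n$ with mean $\boldsymbol\nu=\rho\mu\mathbf u$, and let $X=(\mathbf a-\mathbf h)\cdot(\sigma-\boldsymbol\nu)$. We must show that the sample meets the halfspace $\{X\ge0\}$.

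Under $Q$, the variable $X$ is a sum of independent centered terms. Since $\|\boldsymbol\nu\|_\infty\to0$, each nonzero term has kurtosis at most 3 for large $n$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. Since $\mathbb EX_+=\mathbb E|X|/2$, Cauchy–Schwarz then gives $Q[X\ge0]\ge1/12$.

The log-likelihood ratio of $Q$ to the uniform distribution is $\sum_i\log(1+\nu_i\sigma_i)$. Under $Q$ its mean is $(\frac12+o(1))\|\boldsymbol\nu\|_2^2\le(\rho^2+o(1))L$, and its variance is $O(L)$. By Chebyshev's inequality it exceeds $\rho L$ with probability $o(1)$. Therefore the halfspace has uniform measure at least $\omega=\exp(-\rho L)/13$ for large $n$, uniformly in $\mathbf h$.

Halfspaces have VC dimension at most $n+1$. By the $\epsilon$-net theorem (Blumer et al. 1989), the sample misses some halfspace of measure at least $\omega$ with probability at most

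$$2\Big(\frac{6m}{n+1}\Big)^{n+1}2^{-\omega m/2}.$$

The first factor is $\exp(O(nL))$, while $\omega m=n\exp((1-\rho)L)/13$. So this probability tends to zero. ∎

**Lemma 5.** *With probability $1-o(1)$, there is $\mathbf h_0\perp\mathbf 1$ with $\|\mathbf h_0\|_1=o(1)$ and $\max_j(\mathbf a-\mathbf h_0)\cdot\sigma^j\le|\kappa|\mu/\rho+o(\mu)$.*

*Proof.* Put $Z_j=\mathbf 1\cdot\sigma^j/\sqrt n$, $t=\sqrt{2L}/\rho$, and $y_j=(|Z_j|-t)_+$. Let $s=\lfloor cn/L\rfloor$ for a small absolute constant $c$, and note that $s\to\infty$. By Hoeffding's inequality, the expected support size of $\mathbf y$ and $\mathbb E\|\mathbf y\|_2^2$ are both at most

$$4m\exp(-t^2/2)=4n\exp(-(\rho^{-2}-1)L)=o(s).$$

So, with probability $1-o(1)$, the vector $\mathbf y$ is $s$-sparse and $\|\mathbf y\|_2^2\le s$.

We use the restricted isometry property (Baraniuk et al. 2008). If $s\log(m/s)$ is at most a sufficiently small constant times $n$, then with probability $1-\exp(-\Omega(n))$, any at most $2s$ of the vectors $\sigma^j/\sqrt n$ have a Gram matrix within $1/4$ of the identity in operator norm. The condition holds for small $c$, because $\log(m/s)\le2L$ for large $n$.

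Let $W$ be the $m\times n$ matrix whose rows are the projections of the vectors $\sigma^j/\sqrt n$ onto $\mathbf 1^\perp$. For $|U|\le2s$, projecting changes the Gram matrix of the rows in $U$ by $Z_UZ_U^\top/n$. This has norm at most $(4st^2+2s)/n\le1/4$ for small $c$. Hence

$$\|W_UW_U^\top-\mathrm{Id}\|\le1/2\qquad\text{for all }|U|\le2s. \tag{11}$$

We now use an iteration of Candès and Tao (2005). Let $\mathbf y^0=\mathbf y$. Obtain $\mathbf y^{l+1}$ from $\mathbf y^l-WW^\top\mathbf y^l$ by keeping its $s$ entries of largest magnitude. By (11), $\|\mathbf y^{l+1}\|_2\le\|\mathbf y^l\|_2/2$, and each discarded entry has magnitude at most $\|\mathbf y^l\|_2/(2\sqrt s)$. Summing over $l$, the vector $\mathbf g=W^\top\sum_l\mathbf y^l$ satisfies

$$\mathbf g\perp\mathbf 1,\qquad\|\mathbf g\|_2\le3\sqrt s,\qquad\|W\mathbf g-\mathbf y\|_\infty\le1.$$

Take $\mathbf h_0=|\kappa|\mathbf g/n$. Then $\|\mathbf h_0\|_1\le3|\kappa|\sqrt{s/n}=o(1)$, and for every $j$,

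$$(\mathbf a-\mathbf h_0)\cdot\sigma^j\le\frac{|\kappa|}{\sqrt n}\big(|Z_j|-(W\mathbf g)_j\big)\le\frac{|\kappa|(t+1)}{\sqrt n}=\frac{|\kappa|\mu}\rho+o(\mu).\qquad∎$$

*Proof of Theorem 4.* By Lemmas 3–5 and (10), with probability $1-o(1)$ we have $\|\mathbf h_0\|_1<\eta$ and $\Psi(\mathbf h)>\Psi(\mathbf h_0)$ for every $\mathbf h\perp\mathbf 1$ with $\|\mathbf h\|_1=\eta$. By convexity, the same strict inequality holds whenever $\|\mathbf h\|_1\ge\eta$. So $\Psi$ attains its minimum on $\mathbf 1^\perp$, and every minimizer has $\|\mathbf h\|_1<\eta$. ∎

## E Proof of Theorem 5

Let $V(\mathbf w)=u(\theta(\mathbf w))$. We will find $\rho>0$, depending only on the stated parameters, with the following property. For each $\mathbf w\in[0,1]^n$, the map $\zeta\mapsto V(\mathbf w+\zeta)$ extends holomorphically to $\{\zeta\in\mathbb C^n:\|\zeta\|_1<\rho n\}$, with modulus at most $b$.

This suffices. For $|T|=k$, Cauchy's estimate on a polydisc with radii $\rho n/k$ gives $|\partial_TV(\mathbf w)|\le b(k/(\rho n))^k$. The interaction $\partial_Tv(S)$ is the integral of $\partial_TV$ over a $k$-dimensional face of the unit cube. So we can take $A=\max(1,b)\max(1,1/\rho)$.

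Write $g_i=\nabla\ell_i$ and $\Lambda=\max(2b/R,8b/R^2)$. By Cauchy's estimates, on each concentric ball of radius $R/4$, both $g_i$ and its derivative $Dg_i$ are $\Lambda$-Lipschitz.

*Case 1.* Let $G(\theta,\mathbf w)=\frac1n\sum_iw_ig_i(\theta)+\lambda\theta$, $\theta_0=\theta(\mathbf w)$, and $H=D_\theta G(\theta_0,\mathbf w)$. By convexity, $H$ is real symmetric with eigenvalues at least $\lambda$. Consider

$$\Gamma_\zeta(\xi)=\xi-H^{-1}G(\theta_0+\xi,\mathbf w+\zeta).$$

For $\|\xi\|\le s\le R/4$ and $\|\zeta\|_1<\rho n$,

$$\|D\Gamma_\zeta(\xi)\|\le\Lambda(s+\rho)/\lambda,\qquad\|\Gamma_\zeta(0)\|\le b\rho/\lambda.$$

Choose $s$, and then $\rho$, so that these bounds are at most $1/2$ and $s/2$. Then $\Gamma_\zeta$ is a contraction of the closed ball of radius $s$. Its iterates from zero converge uniformly in $\zeta$ to a holomorphic function $\xi(\zeta)$.

If $\mathbf w+\zeta\in[0,1]^n$, then $\theta_0+\xi(\zeta)$ is a real stationary point of a strongly convex objective, so it equals $\theta(\mathbf w+\zeta)$. Thus $u(\theta_0+\xi(\zeta))$ is the required extension.

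*Case 2.* Run gradient descent with the complex weights $\mathbf w+\zeta$ and the given step sizes $\eta_t$. Let $\xi_t$ be its displacement from the trajectory for $\mathbf w$. We have $\xi_0=0$, and as long as $\|\xi_t\|\le R/4$,

$$\|\xi_{t+1}\|\le(1+\eta_t\Lambda)\|\xi_t\|+\eta_tb\rho.$$

Choose $\rho$ so that $b\rho\tau\exp(\Lambda\tau)\le R/4$. By induction, every $\xi_t$ has norm at most $R/4$ and is holomorphic in $\zeta$. Applying $u$ to the last iterate gives the extension. ∎

## F Proof of Theorem 6

Let $\Sigma_S=\frac1n\sum_{i\in S}z_iz_i^\top$, $g_S=\frac1n\sum_{i\in S}y_iz_i$, and $q=1/(1+\lambda)$. Then $0\preceq\Sigma_S\preceq\mathrm{Id}$, and $\|g_S\|\le1$ by Cauchy–Schwarz. Hence

$$\theta_S=(\Sigma_S+\lambda\,\mathrm{Id})^{-1}g_S=\sum_{j\ge1}q^j(\mathrm{Id}-\Sigma_S)^{j-1}g_S.$$

The $j$th term has norm at most $q^j$ and is a polynomial of degree at most $j$ in $\mathbf 1_S$.

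Let $\Sigma'$ and $g'$ be the corresponding moments of the validation set, so that $v(S)=2g'\cdot\theta_S-\theta_S^\top\Sigma'\theta_S$. Collecting powers of $q$ gives $v=\sum_{j\ge1}v_j$, where $v_j$ has degree at most $j$ and $|v_j|\le(j+1)q^j$. Along any segment in $[0,1]^n$, the multilinear extension of $v_j$ is a polynomial $f_j$ of degree at most $j$, with the same bound on $[0,1]$.

By Bernstein's inequality, a polynomial of degree at most $j$ that is bounded by 1 on $[0,1]$ is bounded by $\varrho^j$ inside the ellipse with foci $0,1$ whose semi-axes sum to $\varrho/2$, for any $\varrho>1$. With $\varrho=q^{-1/2}$, we get $|f_j|\le(j+1)q^{j/2}$ there. So $\sum_jf_j$ is holomorphic and bounded on a neighborhood of $[0,1]$, and both the neighborhood and the bound depend only on $\lambda$. Cauchy's estimates then bound its $k$th derivative on $[0,1]$ by $(Ak)^k$, for some $A$ that depends only on $\lambda$. ∎
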